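\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,parskip}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{fact*}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\LARGE\bf The Cost of State-dependent Switching in Occasionally Observed Piecewise-deterministic Markov Processes}
\author{Claude}
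\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Occasionally observed piecewise-deterministic Markov processes describe a planner who always knows the continuous state but rarely learns which of $M$ randomly switching modes is in effect.
Gee and Vladimirsky showed how to control such processes efficiently when the switching rates are constant.
For state-dependent rates, their general method has a cost exponential in $M$.
Here, we determine how expensive this case really is.
We consider a fixed finite horizon, fixed mode-independent dynamics, and rates and running costs that depend on state and time, with $r\ge1$ derivatives bounded uniformly in $M$.
For a fixed number of exact mode observations, we compute an $\eps$-optimal policy in time polynomial in $M$ multiplied by $\exp(\eps^{-2/(4r+1)-o(1)})$.
We then prove that, under the Exponential Time Hypothesis, the exponent $2/(4r+1)$ cannot be lowered, even for unit-speed motion in a square with autonomous data and no observations.
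For Lipschitz data the optimal exponent is thus $2/5$.
With one scheduled inexact observation, the optimal exponent rises to $1/r$, under the same hypothesis.
The algorithm extends to discounted problems with periodic observations and to planar isotropic exit-time problems with uniformly positive running costs, such as that of a rover accumulating hidden, terrain-dependent damage.
\end{abstract}

\section{Introduction}

A mode-switching piecewise-deterministic Markov process (PDMP) \cite{davis} follows deterministic dynamics while its operating mode jumps at random among $M$ possibilities.
In path planning, the mode might record which surveillance pattern is active or whether a planetary rover has been damaged \cite{gv22}.
The planner often does not see these jumps, and learns the mode only from an occasional report or diagnostic test.
Gee and Vladimirsky \cite{gv} introduced \emph{occasionally observed} PDMPs (OOPDMPs) to model this situation.

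Their efficient methods rely on the switching rates being constant.
The planner's belief about the mode is then determined by the last observation and the time elapsed since, so it need not be treated as a state variable.
This fails whenever the planner's own behavior provokes the switches.
A rover is damaged faster on rough ground, and an evader is more likely to alert the guards when close to a watchtower.
For such problems, \cite{gv} offers dynamic programming on the simplex of beliefs, at a cost exponential in $M$.
That paper closes by asking how the assumption of constant rates can be relaxed, and lists inexact observations as a further challenge.

It is easy to trade the exponential dependence on $M$ for an exponential dependence on the accuracy $\eps$: one can try all $\exp(\eps^{-1-o(1)})$ paths on a fine grid.
The purpose of this paper is to find the best possible trade of this kind.
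Fix the dynamics, the horizon and the number of observations, and let the rates and running costs have $r$ derivatives bounded uniformly in $M$ (Assumptions \ref{a:dyn} and \ref{a:data}).
We prove the following.
\begin{itemize}
\item With exact observations, an $\eps$-optimal policy can be computed in time $M^{O(1)}\exp(\eps^{-2/(4r+1)-o(1)})$.
Without observations, the prefactor is linear in the number of modes and possible transitions.
\item Under the Exponential Time Hypothesis (ETH), no smaller exponent is possible.
Unless $\mathrm{P}=\mathrm{NP}$, no method is polynomial in both $M$ and $1/\eps$, however large $r$ is.
\item With scheduled inexact observations, time $M^{O(1)}\exp(\eps^{-1/r-o(1)})$ suffices.
Under ETH this exponent is optimal already for one observation.
\end{itemize}
For Lipschitz data, exhaustive search is therefore essentially optimal when observations are inexact, while for exact observations its exponent drops from $1$ to $2/5$.
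The lower bounds apply to every deterministic algorithm, and in particular to any reduced form of belief programming.

The exponent has a simple origin.
A description of the optimal trajectory by $O(n)$ numbers determines the belief up to $n^{-r}$.
Among trajectories that fit this description, planning with a slightly wrong belief loses only the square of that error.
Choosing the description well gains a further factor of $n^{-1/2}$, as in Monte Carlo quadrature.
This gives $\eps\approx n^{-2r-1/2}$, and our hard examples show that nothing more can be gained.

Section \ref{sec:background} describes the model and earlier work, and Section \ref{sec:results} states the results for several horizons and observation schemes.
The algorithms are developed in Section \ref{sec:methods} and the hard examples in Section \ref{sec:hard}.
Limitations and open questions are collected in Section \ref{sec:conclusion}.

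\section{Background}\label{sec:background}

\subsection{Occasionally Observed PDMPs}\label{sec:model}

The continuous state $\y(t)\in\bar\Omega\subset\R^d$ is always known to the planner.
It starts from $\y(0)=\x_0$ and follows the mode-independent dynamics $\y'=\vf(\y,t,\ba)$, with control values $\ba\in A$.

\begin{assumption}\label{a:dyn}
One of the following holds.
\begin{enumerate}
\item[(a)] $\Omega=\R^d$, the set $A$ is a closed ball or box, $\vf$ is bounded and Lipschitz, and all sets $\vf(\x,t,A)$ are convex.
\item[(b)] $\bar\Omega$ is a connected union of closed cells of a Cartesian grid on $[0,1]^2$, the other cells being obstacles.
The admissible trajectories are those that stay in $\bar\Omega$ and satisfy $|\y'|\le f(\y)$, where the speed $f$ is positive and Lipschitz.
\end{enumerate}
\end{assumption}

The hidden mode $\mu(t)\in\{1,\dots,M\}$ has initial distribution $\bq$ and switches from $i$ to $j$ at the rate $\lambda_{ij}(\y(t),t)$.
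These rates form a matrix $\Lambda$, whose diagonal makes the rows sum to zero.
In mode $i$ the planner pays the running cost $K_i(\y(t),t)$, and the process terminates prematurely at the rate $\gamma_i(\y(t),t)$, with the cost $\phi_i(\y(t),t)$.
Otherwise it ends at the time $T\ge1$, with the cost $\psi_i(\y(T))$.
We also allow the variant in which the planner may stop at any time $t\le T$ and pay $\psi_{\mu(t)}(\y(t))$.

The accumulated cost is not observed.
The mode is observed exactly, either for free at $L$ scheduled times, or on demand at most $L$ times at the price $c_{\rm obs}(\y(t))$.
We call an observation or a planned end of the process an \emph{event}.
For each sequence of past observation results, a \emph{policy} specifies the time and type of the next event and the trajectory to follow until then.
The \emph{value} $v$ is the infimum of the expected cost over all policies.

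Throughout, $\|\cdot\|$ is the $\ell^1$ norm for row vectors, the $\ell^\infty$ norm for column vectors, and the maximal absolute row sum for matrices.
Thus $|\bb X\bc|\le\|\bb\|\|X\|\|\bc\|$.
We regard $\gamma,K,\phi,\psi$ as column vectors.

\begin{assumption}\label{a:data}
All rates and costs are nonnegative. For an integer $r\ge1$ and a constant $B$:
\begin{enumerate}
\item $\Lambda,\gamma,K,\phi$ are defined on $\R^{d+1}$, and their partial derivatives of orders $0,\dots,r-1$ are bounded by $B$ and $B$-Lipschitz in the norm $\|\cdot\|$.
\item $\psi$ and $c_{\rm obs}$ are bounded by $B$ and $B$-Lipschitz on $\bar\Omega$.
\end{enumerate}
\end{assumption}

We write
\[
\alpha=\frac{2}{4r+1},\qquad S=M+\#\{(i,j):i\neq j,\ \lambda_{ij}\not\equiv0\}\le M^2 .
\]
Unless stated otherwise, the constants $C$ and $O(\cdot)$ depend only on $r$, $B$, the domain and the dynamics.
In particular, they do not depend on $M,T,L$ or $\eps$.
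Upper bounds count elementary operations on real numbers and evaluations of scalar data.

\subsection{Belief-state Programming}

Suppose that $\gamma=0$ and there are no observations.
The belief then satisfies $\bb'=\bb\Lambda(\y,t)$, and the classical approach \cite{astrom} leads to the equation
\begin{equation}\label{eq:hjb}
-\frac{\partial w}{\partial t}=\bq K(\x,t)+\bq\Lambda(\x,t)\cdot\nabla_{\bq}w+\min_{\ba\in A}\vf(\x,t,\ba)\cdot\nabla_{\x}w
\end{equation}
in $d+M-1$ space dimensions \cite[\S2.2]{gv}.
If $\Lambda$ does not depend on $\x$, the belief can be computed in advance, which leaves an equation in $d$ dimensions.
Otherwise it depends on the whole past trajectory.
Related belief equations for controlled chains with noisy observations are analyzed in \cite{cf}, and scalable heuristics are proposed in \cite{eak}.

In discrete time, planning without observations is NP-complete \cite{pt}, and branch-and-bound methods are available for periodic observations \cite{rs}.
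The hardness result does not settle our question, since it uses many steps that each change the belief substantially.
In our setting the expected number of switches is bounded, and the planner influences them only through a Lipschitz trajectory and smooth rates.
The quasi-polynomial algorithm of \cite{gmr} needs an informative observation at every step.
The guarantees of \cite{hlr} are in terms of covering numbers of the reachable beliefs.
A covering argument of that kind gives the exponent $1/r$ (Section \ref{sec:noisy-alg}), and our main algorithm improves on it.

\begin{rem}
We borrow several ideas.
Enumerating small samples of an unknown optimal solution is the ``exhaustive sampling'' of Arora, Karger and Karpinski \cite{akk}.
A backward sweep against a guessed sequence of distributions, with its telescoping analysis, is due to Bagnell et al.\ \cite{psdp}.
The gain of half an order from random sampling is familiar in ODE solvers \cite{hm}, and iterated integrals are standard in high-order schemes for control systems \cite{gk}.
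On the side of lower bounds, Golowich \cite{golowich} recently showed that the inverse-square dependence on accuracy that comes from sampling is optimal under ETH for free games.
Our Lemma \ref{lem:hadamard} is an elementary statement in the same spirit, proved with the randomized Hadamard transform of Ailon and Chazelle \cite{ac}.
\end{rem}

\section{OOPDMP Models with State-dependent Rates}\label{sec:results}

\subsection{Finite Horizon, Exact Observations}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{a:dyn} and \ref{a:data} hold, and let $0<\eps\le1/2$.
For each problem of Section \ref{sec:model}, a deterministic algorithm computes the value to within $\eps$, together with an $\eps$-optimal policy, in at most
\[
MS\,\exp\!\Big(C\,(T+L)^C\,\eps^{-\alpha}\log^{6/5}(1/\eps)\Big)
\]
operations. If $L=0$, the factor $MS$ can be replaced by $S$.
\end{theorem}

For the lower bounds, a \emph{square instance} is a problem with $\bar\Omega=[0,1]^2$, speed $f=1$, $\x_0=(0,\frac12)$, $T=1$, no premature termination and no early stopping.
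Its data are piecewise polynomials with rational coefficients, given explicitly.
We recall that ETH \cite{ip} excludes deterministic algorithms that solve 3-SAT in time subexponential in the number of variables.

\begin{theorem}\label{thm:lower}
For every integer $r\ge1$ there is a constant $B$ with the following property.
Consider square instances satisfying Assumption \ref{a:data}, with autonomous data, no observations and $S\le 2M$.
\begin{enumerate}
\item Under ETH, there is no $\theta<1$ for which a deterministic algorithm computes the value to within $\eps$ in time $\exp\big((M+\eps^{-\alpha})^{\theta}\big)$ multiplied by a polynomial in the input length.
\item Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm does so in time polynomial in the input length and $1/\eps$.
\end{enumerate}
\end{theorem}

On square instances, our algorithm can be run in rational arithmetic with numbers of length polynomial in the input length and $1/\eps$.
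The two theorems therefore match.
Theorem \ref{thm:lower} also shows that, under ETH, no solver for \eqref{eq:hjb} can be polynomial in $1/\eps$ and grow only like $\exp(M^\theta)$ with $\theta<1$.

\subsection{Finite Horizon, Inexact Observations}

As in \cite[Appendix A]{gv}, suppose that each scheduled observation reports the mode $j$ with probability $\rho(i,j)$ when the true mode is $i$.
The stochastic matrix $\rho$ is part of the input.

\begin{theorem}\label{thm:noisy}
Suppose Assumptions \ref{a:dyn} and \ref{a:data} hold, and let $0<\eps\le1/2$.
\begin{enumerate}
\item With $L$ scheduled inexact observations, an $\eps$-optimal policy and the value to within $\eps$ can be computed in $M^LS\exp\big(C\eps^{-1/r}\log(1/\eps)\big)$ operations, where $C$ also depends on $T$ and $L$.
\item For a suitable $B=B(r)$, part 1 of Theorem \ref{thm:lower} holds with $\alpha$ replaced by $1/r$ for square instances with one inexact observation and with rates depending on both state and time.
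\end{enumerate}
\end{theorem}

\subsection{Infinite and Indefinite Horizons}

The bound in Theorem \ref{thm:upper} allows $T$ and $L$ to grow logarithmically in $1/\eps$.
This is enough to treat two further classes of problems from \cite{gv}.

\begin{cor}\label{cor}
Suppose Assumptions \ref{a:dyn} and \ref{a:data} hold, observations are exact, and $0<\eps\le1/2$.
In each of the following cases an $\eps$-optimal policy can be computed in $MS\exp\big(C\eps^{-\alpha}\log^C(2/\eps)\big)$ operations, where $C$ also depends on the fixed parameters named.
\begin{enumerate}
\item The horizon is infinite, there is no termination, costs are discounted at a fixed rate $\beta>0$, and observations occur with a fixed period.
\item Assumption \ref{a:dyn}(b) holds and there is no deadline.
The planner may stop only on a fixed nonempty target $\Gamma\subset\bar\Omega$ made of cells or cell edges, and premature termination is allowed.
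All $K_i$ are at least a fixed $K_{\min}>0$.
Observations are on demand, and either their number has a fixed bound, or they are unlimited and $c_{\rm obs}\ge K_{\min}$.
\end{enumerate}
\end{cor}

\begin{proof}
In case 1, discounting is equivalent to termination at the rate $\beta$ with zero cost.
Truncating at $T=O(\log(1/\eps))$ changes the cost of every policy by at most $\eps/4$, and leaves $L=O(T)$ observations.

In case 2, let $X$ be the elapsed time, increased by the number of observations made if these are unlimited.
At any moment the planner can \emph{abort} by going to $\Gamma$ along a shortest path at full speed.
This takes a bounded time and costs at most a constant $V$.
Put $\ell=1+2V/K_{\min}$.
Given a policy $\pi$ of finite expected cost $J(\pi)$, let $\pi_k$ follow it until $X\ge k\ell$ and then abort.
Let $P_k$ be the probability that $\pi$ is still running at that moment.
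Since $X$ increases by one with each observation,
\[
J(\pi_k)-J(\pi)\le VP_k-K_{\min}(\ell-1)P_{k+1}=V(P_k-2P_{k+1}).
\]
For any $k_0$, either the right side is nonpositive for some $k<k_0$, or $P_{k_0}\le2^{-k_0}$.
So we lose at most $\eps/2$ by considering only policies whose duration $T$ and number of observations $L$ are $O(\log(1/\eps))$.

Now allow stopping anywhere, at the cost $\psi_i(\x)+C_0\,d(\x,\Gamma)$, where $d$ is the geodesic distance in $\bar\Omega$.
This cost is bounded and Lipschitz.
Aborting from $\x$ in mode $i$ has expected cost at most $\psi_i(\x)+C\,d(\x,\Gamma)$.
Hence for large $C_0$, any stop outside $\Gamma$ can be replaced by an abort without increasing the cost.
It remains to apply Theorem \ref{thm:upper} with accuracy $\eps/2$.
\end{proof}

With $r=1$, case 2 covers the rover of \cite[\S5.4]{gv} with Lipschitz, terrain-dependent rates $\lambda_{ij}(\x)$ and $\gamma_i(\x)$, provided its speeds are positive and Lipschitz and its target is grid-aligned.
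Both kinds of rates are outside the scope of the reduced equations in \cite{gv}.

\section{Numerical Methods}\label{sec:methods}

\subsection{The Grid Problem}

Let $N\ge(2B+2)T$ be an integer, $\tau=T/N$ and $t_k=k\tau$.
A \emph{grid} is a directed graph whose nodes are points $z=(\x,t_k)$ with $\x\in\bar\Omega$, and whose edges lead from one time layer to the next and have length at most $C\tau$.
In the \emph{grid problem}, the planner moves along edges starting from $(\x_0,0)$.
A step from $z$ in mode $i$ costs $\tau K_i(z)$.
It leads to mode $j\ne i$ with probability $\tau\lambda_{ij}(z)$, and terminates the process with probability $\tau\gamma_i(z)$ at the cost $\phi_i(z)$.
Events take place at nodes, with scheduled times rounded up.
The following routine statement is proved in Appendix \ref{app:grid}.

\begin{lemma}\label{lem:grid}
A grid with the following property can be built in $N^{O(1)}$ operations.
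Every policy for the original problem can be converted into one for the grid problem, and conversely, changing the expected cost by at most $e^{CT}(L+1)^2/N$.
This holds for both exact and inexact observations.
\end{lemma}

We record the expected accumulated cost in one extra coordinate.
For a path $p=(z_0,\dots,z_\nu)$, define
\[
\A=\begin{pmatrix}\Lambda-\diag(\gamma)&\ T^{-1}\big(K+\diag(\gamma)\phi\big)\\0&0\end{pmatrix},\qquad
U(p)=\big(I+\tau\A(z_0)\big)\cdots\big(I+\tau\A(z_{\nu-1})\big).
\]
The expected cost of following $p$ from a mode distribution $\bq'$, with terminal costs $\Psi\in\R^M$, is
\begin{equation}\label{eq:J}
J(p;\bq',\Psi)=(\bq',0)\;U(p)\begin{pmatrix}\Psi\\T\end{pmatrix}.
\end{equation}
The matrix $\A$ has the regularity of Assumption \ref{a:data}.1 with a constant $C$, and multiplying it by a vector takes $O(S)$ operations.
The upper left block of $I+\tau\A$ is substochastic, so $\|I+\tau\A\|\le1+C/N$.

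Our main task is the \emph{two-point problem}: minimize \eqref{eq:J} over all paths between two given nodes.
Fix an integer $n$ with $T^2\le n\le N$, and put
\[
h=T/n\le 1,\qquad \delta=h^{r+1}\le1/n .
\]
If the paths have fewer than $n$ steps, we try all $N^{O(n)}$ of them.
Otherwise we divide the steps into $n$ nonempty consecutive \emph{blocks} of duration at most $2h$.
A path across one block is called a \emph{segment}, and it satisfies $\|U(p)\|\le1+C/n$.
We will repeatedly use the following consequence of telescoping: for $k\le n$,
\begin{equation}\label{eq:products}
\|X_i\|,\|Y_i\|\le1+\tfrac Cn,\ \ \|X_i-Y_i\|\le C\delta
\quad\Longrightarrow\quad
\Big\|\prod_{i\le k}X_i\Big\|=O(1),\ \ \Big\|\prod_{i\le k}X_i-\prod_{i\le k}Y_i\Big\|=O(n\delta).
\end{equation}

\subsection{Planning Within One Block}

Although a block may contain exponentially many segments, they fall into polynomially many classes.
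Within each class, the dependence of $U(p)$ on $p$ is small and almost additive.

\begin{lemma}\label{lem:block}
The segments of a block can be partitioned into $N^{O(1)}$ nonempty classes $\sigma$.
Each class has common first and last nodes, a matrix $\bar U_\sigma$, and a set $\D_\sigma$ of $N^{O(1)}$ matrices of norm at most $C\delta$, such that:
\begin{enumerate}
\item To each $p\in\sigma$ is assigned a matrix $E(p)$ in the convex hull of $\D_\sigma$, with
\begin{equation}\label{eq:block}
\|U(p)-\bar U_\sigma-E(p)\|\le C\delta^2 .
\end{equation}
\item In $SN^{O(1)}$ operations, one can list the classes, multiply a vector by $\bar U_\sigma$ or by any $D\in\D_\sigma$, and minimize $\bb E(p)\bc$ over $p\in\sigma$ for given vectors $\bb,\bc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the block have $\nu$ steps, and fix the first node $z_0$.
All segments from $z_0$ lie in a cube $\mathcal Q\subset\R^{d+1}$ of side $Ch$.
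Interpolate $\A$ on a uniform tensor grid in $\mathcal Q$ with $r$ points per axis.
This gives $P(z)=\sum_i\ell_i(z)\A_i$, where the $r^{d+1}$ matrices $\A_i$ are values of $\A$ and the Lagrange polynomials $\ell_i$ are bounded by $C$ on $\mathcal Q$.
Interpolation reproduces polynomials of degree at most $r-1$.
By Taylor's theorem, $R=\A-P$ therefore satisfies $\|R\|\le Ch^r$ on $\mathcal Q$.

Write $\Pi_{k,l}=\prod_{k\le i<l}(I+\tau P(z_i))$ and expand $U(p)$ in powers of $R$.
Since $\sum_k\tau\|R(z_k)\|\le C\delta$,
\begin{equation}\label{eq:expand}
U(p)=\Pi_{0,\nu}+\tau\sum_{k=0}^{\nu-1}\Pi_{0,k}\,R(z_k)\,\Pi_{k+1,\nu}+O(\delta^2).
\end{equation}

\textbf{Encoding the products.}
Consider polynomials in noncommuting letters $X_i$, one for each $\A_i$, multiplied with all words longer than $2r+1$ discarded.
They form an algebra of dimension $O(1)$, on which the sum $|F|$ of the absolute values of the coefficients is a submultiplicative norm.
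Let $\Phi(F)$ be the matrix obtained by substituting $\A_i$ for $X_i$.
The map $\Phi$ is linear and $\|\Phi(F)\|\le C|F|$.
Put $Y(z)=1+\tau\sum_i\ell_i(z)X_i$.
Then $\Pi_{k,l}$ differs from $\Phi(Y(z_k)\cdots Y(z_{l-1}))$ by the terms with at least $2r+2$ factors $\tau P$.
Their total norm is at most $\sum_{j\ge2r+2}(Ch)^j/j!\le C\delta^2$.

Let $[\,\cdot\,]$ round all coefficients to multiples of $N^{-2r-3}$, and define
\[
F_0=1,\quad F_{k+1}=[F_kY(z_k)],\qquad\qquad G_\nu=1,\quad G_k=[Y(z_k)G_{k+1}].
\]
Since $|Y(z)|\le1+C\tau$ and $\nu\tau\le 2$, the accumulated rounding error is at most $CN^{-2r-2}\le C\delta^2$.
Hence $\Phi(F_k)=\Pi_{0,k}+O(\delta^2)$ and $\Phi(G_k)=\Pi_{k,\nu}+O(\delta^2)$.
Moreover, all $F_k$ and $G_k$ lie in the set $\mathcal F$ of rounded polynomials of norm at most a suitable constant, which has $N^{O(1)}$ elements.

\textbf{The classes.}
Let the class of $p$ be given by $(z_0,z_\nu,F_\nu)$, and set
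\[
\bar U_\sigma=\Phi(F_\nu),\qquad E(p)=\tau\sum_{k=0}^{\nu-1}\Phi(F_k)R(z_k)\Phi(G_{k+1}).
\]
Let $\D_\sigma$ consist of the matrices $\nu\tau\,\Phi(F)R(z)\Phi(G)$, where $F,G\in\mathcal F$ and $z$ is a node in $\mathcal Q$.
They have norm at most $C\delta$, and $E(p)$ is an average of $\nu$ of them.
Now \eqref{eq:block} follows from \eqref{eq:expand}.

\textbf{Computation.}
The matrices $\bar U_\sigma$ and $D\in\D_\sigma$ are never formed explicitly.
Each is applied to a vector through $O(1)$ multiplications by values of $\A$.
Build a graph on the triples $(z,F,G)$, with an edge to $(z',F',G')$ whenever $z\to z'$ is an edge of the block, $F'=[FY(z)]$ and $G=[Y(z)G']$.
Give this edge the weight $\tau\,\bb\,\Phi(F)R(z)\Phi(G')\,\bc$.
The segments in the class $(z_0,z_\nu,F_\nu)$ correspond bijectively to the paths that start at some $(z_0,1,G)$ and end at $(z_\nu,F_\nu,1)$.
The weight of such a path is $\bb E(p)\bc$.
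The graph is acyclic and has size $N^{O(1)}$, so dynamic programming finds the nonempty classes and the minimizers.
\end{proof}

\subsection{Planning Between Observations}

We now guess the class of the optimal path in each block, together with a \emph{single} element of $\D_\sigma$ that stands in for the average $E(p)$.
Each guess prescribes a belief that depends on time only, as in the reduced equations of \cite{gv}.
We then plan against this belief in one backward sweep.

\begin{framed}
\textbf{Algorithm 1: Two-point solver.}

For every sequence of classes $\sigma_1,\dots,\sigma_n$ whose end nodes join up and connect the two given nodes, and for every choice of $D_j\in\D_{\sigma_j}$:
\begin{enumerate}
\item Set $\tilde\bb_0=(\bq',0)$ and $\tilde\bb_j=\tilde\bb_{j-1}(\bar U_{\sigma_j}+D_j)$ for $j=1,\dots,n$.
\item Set $\bc_n=\binom{\Psi}{T}$. For $j=n,\dots,1$, choose $p_j\in\sigma_j$ minimizing $\tilde\bb_{j-1}E(p_j)\bc_j$, and set $\bc_{j-1}=U(p_j)\bc_j$.
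\item Record the path $(p_1,\dots,p_n)$ and its exact cost $\tilde\bb_0\bc_0$.
\end{enumerate}
Return the cheapest recorded path, or report that the nodes are not connected.
\end{framed}

\begin{prop}\label{prop:twopoint}
Algorithm 1 uses $SN^{O(n)}$ operations. The cost of its output exceeds the minimum by at most
\[
C\,(T+\|\Psi\|)\,T^{3r+3}\,n^{-2r-1/2}\sqrt{\log N}.
\]
\end{prop}

\begin{proof}
The operation count follows from Lemma \ref{lem:block}.
By homogeneity in $\bc_n$, it suffices to bound the error when $\|\bc_n\|=1$.
Let $p^*=(p_1^*,\dots,p_n^*)$ be an optimal path, let $\sigma_j$ be the class of $p^*_j$, and put
\[
U_j^*=U(p_j^*),\qquad \bb_j^*=\tilde\bb_0U_1^*\cdots U_j^*,\qquad \bc_j^*=U_{j+1}^*\cdots U_n^*\bc_n .
\]

\textbf{A good guess exists.}
Choose the $D_j\in\D_{\sigma_j}$ independently at random with means $E(p_j^*)$.
The matrices $\xi_j=D_j-E(p_j^*)$ are independent and centered, and have norm at most $C\delta$.
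By \eqref{eq:block}, $\bar U_{\sigma_j}+D_j=U_j^*+\xi_j+O(\delta^2)$, and so \eqref{eq:products} gives $\|\tilde\bb_j-\bb_j^*\|\le Cn\delta$.
We substitute both facts into the identity
\[
\tilde\bb_j-\bb_j^*=\sum_{i\le j}\tilde\bb_{i-1}(\bar U_{\sigma_i}+D_i-U_i^*)\,U_{i+1}^*\cdots U_j^*
\]
and obtain
\begin{equation}\label{eq:zeta}
\tilde\bb_j-\bb_j^*=\zeta_j+O(n^2\delta^2),\qquad
\zeta_j=\sum_{i\le j}\bb_{i-1}^*\,\xi_i\,U_{i+1}^*\cdots U_j^*,\qquad\|\zeta_j\|\le Cn\delta .
\end{equation}
For fixed $j$ and $D\in\D_{\sigma_j}$, the number $\zeta_{j-1}D\bc_j^*$ is a sum of fewer than $n$ independent centered variables, each bounded by $C\delta^2$.
There are $N^{O(1)}$ pairs $(j,D)$.
By Hoeffding's inequality and a union bound, some choice of $D_1,\dots,D_n$ makes all these numbers at most $C\delta^2\sqrt{n\log N}$ in absolute value.
Fix this choice. By convexity,
\begin{equation}\label{eq:good}
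|\zeta_{j-1}E(p)\bc_j^*|\le C\delta^2\sqrt{n\log N}\qquad\text{for all $j$ and all }p\in\sigma_j .
\end{equation}

\textbf{The sweep for this guess.}
Let $p=(p_1,\dots,p_n)$ and $\bc_j$ be produced by step 2, and put $\Delta_j=E(p_j)-E(p_j^*)$.
Since $p_j$ and $p_j^*$ are in the same class, $\|\Delta_j\|\le C\delta$ and $U(p_j)-U_j^*=\Delta_j+O(\delta^2)$.
Hence $\|\bc_j-\bc_j^*\|\le Cn\delta$ by \eqref{eq:products}.
The difference in costs telescopes:
\[
J(p)-J(p^*)=\sum_{j=1}^n\big(\bb_{j-1}^*\bc_{j-1}-\bb_j^*\bc_j\big)=\sum_{j=1}^n\bb_{j-1}^*\Delta_j\bc_j+O(n\delta^2).
\]
The choice of $p_j$ gives $\tilde\bb_{j-1}\Delta_j\bc_j\le0$.
Using \eqref{eq:zeta} and then \eqref{eq:good},
\[
\bb_{j-1}^*\Delta_j\bc_j\;\le\;(\bb_{j-1}^*-\tilde\bb_{j-1})\Delta_j\bc_j
\;\le\;|\zeta_{j-1}\Delta_j\bc_j^*|+Cn^2\delta^3
\;\le\; C\delta^2\sqrt{n\log N}+Cn^2\delta^3 .
\]
Summing over $j$ bounds the error by $CT^{2r+2}n^{-2r-1/2}\sqrt{\log N}+CT^{3r+3}n^{-3r}$.
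The claim follows because $3r\ge2r+\frac12$.
\end{proof}

\subsection{Exact Observations}

An exact observation erases the influence of the past trajectory on the belief.
This allows us to assemble the solution from two-point problems.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $v^l(z,\bq')$ be the value of the grid problem started at the node $z$ with mode distribution $\bq'$, after $l$ observations.
Conditioning on the next event gives
\begin{equation}\label{eq:dp}
v^l(z,\bq')=\min_{(z',\Psi)}\ \min_{p\text{ from }z\text{ to }z'}J(p;\bq',\Psi).
\end{equation}
The outer minimum is over the allowed next events and their nodes $z'$, possibly with $z'=z$.
For the end of the process, $\Psi=\psi(z')$.
For an observation, which requires $l<L$, we have $\Psi_i=c_{\rm obs}(z')+v^{l+1}(z',\mathbf e_i)$, where $\mathbf e_i$ is the point mass at mode $i$ and the price is omitted for scheduled observations.

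We solve \eqref{eq:dp} for $l=L,\dots,0$, using Algorithm 1 for each inner minimum.
For $l\ge1$ we need only the distributions $\bq'=\mathbf e_i$, and for $l=0$ only $\bq'=\bq$.
This takes $(1+LM)N^{O(1)}$ calls.
Every computed value is the exact cost of a grid policy, and so it lies in $[0,C(T+L)]$.
Raising each entry of $\Psi$ by at most some amount raises $J$ by at most that amount.
Thus the errors of the $L+1$ levels add up, to at most
\[
C(L+1)(T+L)\,T^{3r+3}\,n^{-1/\alpha}\sqrt{\log N}.
\]
Take
\[
n=\Big\lceil(T+L+1)^{C_1}\big(\eps^{-1}\sqrt{\log N}\big)^{\alpha}\Big\rceil,\qquad N=\big\lceil e^{C_2(T+L)}/\eps\big\rceil .
\]
We first choose $C_1$ so that $n\ge T^2$ and the error above is at most $\eps/3$.
We then choose $C_2$ so that $N\ge\max\{n,(2B+2)T\}$ and the error in Lemma \ref{lem:grid} is at most $\eps/3$.
Applying that lemma in both directions shows that the resulting policy is $\eps$-optimal and that the computed value is within $\eps$ of $v$.
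The total cost is $(1+LM)S\exp(O(n\log N))$, which has the stated form because $1+\alpha/2\le6/5$.
\end{proof}

\subsection{Inexact Observations}\label{sec:noisy-alg}

After an inexact observation the best continuation still depends on the earlier belief, and \eqref{eq:dp} is no longer available.
We use the classes of Lemma \ref{lem:block} more crudely.

\begin{proof}[Proof of Theorem \ref{thm:noisy}, part 1]
Here constants may depend on $T$ and $L$.
Choose one representative segment in each class.
By \eqref{eq:block} and \eqref{eq:products}, we get a list of $N^{O(n)}$ paths such that every grid path $p$ has a listed path $p'$ with the same end nodes and $\|U(p)-U(p')\|\le Cn\delta\le Cn^{-r}$.

A grid policy is a tree of paths with $L+1$ levels, branching on the reported modes.
In an optimal policy, replace the paths by listed ones, one level at a time.
The unnormalized beliefs at the start of a level have total mass at most one, and the remaining expected cost from each true mode is at most $C$.
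By \eqref{eq:J}, each level therefore changes the total cost by at most $Cn^{-r}$.

The best policy made of listed paths is found by a recursion that alternates minimizing over paths and summing over reports.
Its tree has $M^LN^{O(n)}$ nodes, each requiring $SN^{O(1)}$ operations.
Take $n$ to be a large multiple of $\eps^{-1/r}$ and $N\ge n$ a large multiple of $1/\eps$, and apply Lemma \ref{lem:grid}.
\end{proof}

\section{Hard Examples}\label{sec:hard}

Our examples encode the maximum cut problem.
For a graph with edge set $\mathsf E$, let $\mc$ be the largest number of edges in a cut.

\begin{fact*}[{\cite[Theorem 6.1]{flp}}]
There are constants $c_1>c_2$ such that, under ETH, for no $\theta<1$ can one distinguish $\mc\ge c_1|\mathsf E|$ from $\mc\le c_2|\mathsf E|$ in time $2^{k^{\theta}}$ on $5$-regular graphs with $k$ vertices.
\end{fact*}

We also use the fact that, for suitable constants, the same gap problem is NP-hard on $3$-regular graphs \cite{bk}.

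\subsection{From Cuts to Dense Interactions}

Take a $3$-regular or $5$-regular graph, and let $m$ be the least power of $4$ with $m\ge|\mathsf E|$.
Let $Z$ be a signed edge-vertex incidence matrix, padded with zeros to size $m\times m$.
Thus $(Zs)_e=s_u-s_{u'}$ for an edge $e$ oriented from $u'$ to $u$.
In this section $|\cdot|$ is the Euclidean norm.
A convex function attains its maximum over a cube at a vertex, so
\begin{equation}\label{eq:cut}
\max_{s\in[-1,1]^m}|Zs|^2=4\,\mc,\qquad\max_{s\in[-1,1]^m}\sum_e|(Zs)_e|=2\,\mc .
\end{equation}
Assumption \ref{a:data} limits the strength of the interaction between two parts of a trajectory, but not the number of such interactions.
To exploit this, we spread $Z$ over a dense matrix with small entries.
For a positive integer $\kappa$ and an $m\times m$ matrix $W$, define
\[
Q(W)=\max_{s,w\in[-1,1]^m}\Big\{w^\top Ws-\frac\kappa2|w|^2\Big\}\ \ge 0 .
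\]

\begin{lemma}\label{lem:hadamard}
One can construct in polynomial time $m^4$ rational matrices $W$, with $|W_{ku}|\le5/\sqrt m$ and $|Ws|\le\sqrt{10}\,|s|$ for all $s$, such that
\[
\mc-\frac{3m}{4\kappa^2}\;\le\;\frac\kappa2\max_WQ(W)\;\le\;\mc .
\]
\end{lemma}

\begin{proof}
Identify the rows of $Z$ with the field of $m$ elements.
For each polynomial of degree at most three over this field, form a sign vector $\varsigma\in\{\pm1\}^m$ from the first bits of its values.
For a random polynomial these signs are unbiased and four-wise independent \cite{joffe}.
Let $H$ be the $m\times m$ Sylvester--Hadamard matrix, and put $W=m^{-1/2}H\diag(\varsigma)Z$.
Then $|Ws|=|Zs|\le\sqrt{10}\,|s|$.
The bound on the entries holds because each column of $Z$ has at most five nonzero entries.

Maximizing over each coordinate of $w$ gives
\[
Q(W)=\frac1{2\kappa}\max_{s\in[-1,1]^m}\Big\{|Zs|^2-\sum_k\big(|(Ws)_k|-\kappa\big)_+^2\Big\},
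\]
and the upper bound follows from \eqref{eq:cut}.
Now let $s\in\{\pm1\}^m$ describe a maximum cut.
By four-wise independence, $\mathbb E\,(Ws)_k^4\le3(|Zs|^2/m)^2\le48$.
Since $(|x|-\kappa)_+\le x^2/(4\kappa)$, the subtracted sum has expectation at most $3m/\kappa^2$.
Some $W$ does at least as well as this average, which proves the lower bound.
\end{proof}

\subsection{No Observations}

In our first example, the planner crosses one strip to write a vector $s$ into the distribution of the hidden mode.
It then crosses a second strip, where the running cost tests that vector against a vector $w$.
Two extra modes act as a clock and discourage the planner from lingering in either strip.

Fix two piecewise polynomial $C^r$ functions with rational coefficients.
The first, $\chi\ge0$, is supported in $[\frac14,\frac34]$ and has integral one.
The second, $g:\R\to[-1,1]$, satisfies $g(x)=\pm1$ for $\pm x\ge\frac14$.
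From now on, let
\[
h=\frac1{8m},\qquad\chi_u(x)=\chi\Big(\frac xh-u+1\Big),\qquad g_h(x)=g\Big(\frac{x-1/2}{h}\Big).
\]
The supports of $\chi_1,\chi_2,\dots$ are separated by gaps of length at least $h/2$, and the first begins no earlier than $h/4$.
This gives the following \emph{steering property}.
Given one number in $[-1,1]$ for each $u$, there is a $1$-Lipschitz function $\vartheta$, with $\vartheta(0)=\frac12$ and $|\vartheta-\frac12|\le h/4$, such that $g_h(\vartheta)$ equals the $u$-th number on the support of $\chi_u$.

Put $\bar y(t)=1-e^{-t/2}$ and $\omega_u(x_1)=\frac12(1-x_1)\chi_u(x_1)$ for $u\le3m$.
Since $\bar y'=\frac12(1-\bar y)$ and $\bar y(1)>\frac38$,
\begin{equation}\label{eq:mass}
\int_0^1\omega_u(\bar y(t))\,dt=h .
\end{equation}
We will use $\omega_1,\dots,\omega_m$, which are supported in the \emph{writing strip} $0\le x_1\le\frac18$, and $\omega_{2m+1},\dots,\omega_{3m}$, which are supported in the \emph{reading strip} $\frac14\le x_1\le\frac38$.

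Fix a matrix $W$ from Lemma \ref{lem:hadamard}, and put $\eta=h^{2r+2}\sqrt m$.
There are $M=2m+3$ modes, named $\mathsf a,\mathsf b,\mathsf o$ and $(u,\pm)$ for $u\le m$.
The process starts in $\mathsf a$ or $\mathsf o$ with equal probabilities, and $\psi=0$.
The nonzero rates and the running costs are
\begin{gather*}
\lambda_{\mathsf{ab}}=\tfrac12,\qquad\lambda_{\mathsf o,(u,\pm)}=\tfrac12h^r\omega_u(x_1)\big(1\pm g_h(x_2)\big),\qquad
K_{\mathsf a}=x_1^2,\qquad K_{\mathsf b}=(1-x_1)^2,\\
K_{\mathsf o}=1+\frac{\kappa\eta}{2h}\,g_h(x_2)^2\sum_{k=1}^m\omega_{2m+k}(x_1),\qquad
K_{(u,\pm)}=K_{\mathsf o}\mp h^rg_h(x_2)\sum_{k=1}^m\sqrt m\,W_{ku}\,\omega_{2m+k}(x_1).
\end{gather*}
Outside the square, we multiply $K_{\mathsf a}$ and $K_{\mathsf b}$ by a fixed cutoff.
Derivatives of order $j\le r$ of $\omega_u$ and $g_h$ are $O(h^{-j})$, the $\omega_u$ have disjoint supports, and $\sqrt m|W_{ku}|\le5$.
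So for fixed $\kappa$ and all large $m$, this is a square instance with $S\le 2M$ that satisfies Assumption \ref{a:data} with $B$ depending only on $r$.
Below, constants may also depend on $\kappa$.

\begin{prop}\label{prop:value}
For large $m$, the value of this instance satisfies
\[
2v=J_0-\eta\big(Q(W)+O(\sqrt m)\big),\qquad\text{where }J_0=1+\bar y(1)^2 .
\]
\end{prop}

\begin{proof}
Let $\y=(y_1,y_2)$ be an admissible trajectory with expected cost $J$, and let $\Er=\|y_1-\bar y\|_{L^2(0,1)}$.

\textbf{The cost of a trajectory.}
If the process starts in $\mathsf a$, it is in $\mathsf b$ at the time $t$ with probability $\bar y(t)$.
The expected running cost is then $(y_1-\bar y)^2+\bar y(1-\bar y)$, whose integral is $\Er^2+\bar y(1)^2$.

If the process starts in $\mathsf o$, it is still there at the time $t$ with some probability $P_{\mathsf o}(t)\in[1-Ch^r,1]$.
Since $K_{\mathsf o}\ge1$ and $|K_{(u,\pm)}-K_{\mathsf o}|\le Ch^r$, every trajectory satisfies
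\begin{equation}\label{eq:crude}
2J\ge J_0+\Er^2-Ch^{2r}.
\end{equation}
For $u,k\le m$, define
\begin{gather*}
s_u=\frac1h\int_0^1P_{\mathsf o}\,g_h(y_2)\,\omega_u(y_1)\,dt,\qquad
w_k=\frac1h\int_0^1g_h(y_2)\,\omega_{2m+k}(y_1)\,dt,\\
\Sigma=\frac1h\int_0^1g_h(y_2)^2\sum_{k=1}^m\omega_{2m+k}(y_1)\,dt .
\end{gather*}
After the last visit to the writing strip, the conditional probabilities of $(u,+)$ and $(u,-)$ differ by $h^{r+1}s_u$.
So if all visits to the writing strip precede all visits to the reading strip,
\begin{equation}\label{eq:exact}
2J=J_0+\Er^2-\eta\Big(w^\top Ws-\frac\kappa2\Sigma\Big).
\end{equation}

\textbf{Upper bound on $v$.}
Let $(s^*,w^*)$ attain $Q(W)$.
Take $y_1=\bar y$ and $y_2=\vartheta(\bar y)$, where $\vartheta$ holds $g_h$ at $s_u^*$ on the support of $\omega_u$ and at $w_k^*$ on that of $\omega_{2m+k}$.
The speed is at most $\sqrt2/2$.
For this trajectory $\Er=0$, $w=w^*$, $\Sigma=|w^*|^2$ and $|s-s^*|\le Ch^r\sqrt m$.
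Since $mh^r\le1$, equation \eqref{eq:exact} gives $2J\le J_0-\eta(Q(W)-C)$.

\textbf{Lower bound on $v$.}
By \eqref{eq:crude} and $Q(W)\ge0$, it suffices to consider trajectories with $\Er\le Ch$.
The function $y_1-\bar y$ is $\frac32$-Lipschitz and vanishes at $t=0$, so $|y_1-\bar y|\le C\Er^{2/3}<\frac1{16}$ for large $m$.
The writing strip is then visited only while $\bar y<\frac3{16}$, and the reading strip only while $\bar y>\frac3{16}$.
Hence \eqref{eq:exact} applies.

Define $\bar s,\bar w,\bar\Sigma$ by replacing $y_1$ with $\bar y$ in the arguments of the functions $\omega$, keeping $P_{\mathsf o}$ and $y_2$ unchanged.
By \eqref{eq:mass} and Jensen's inequality, $\bar s,\bar w\in[-1,1]^m$ and $\bar\Sigma\ge|\bar w|^2$.
Thus
\[
\bar w^\top W\bar s-\frac\kappa2\bar\Sigma\le Q(W).
\]
The function $\sum_k\omega_{2m+k}$ is $C/h$-Lipschitz, so $|\Sigma-\bar\Sigma|\le Ch^{-2}\Er$.

To compare $s$ with $\bar s$, take a unit vector $a\in\R^m$ and put $F=\sum_ua_u\omega_u$.
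Disjointness of the supports gives $\|F'\|_{L^2(\R)}\le Ch^{-1/2}$.
Let $F^\sharp$ be the uncentered Hardy--Littlewood maximal function of $F'$, so that $|F(y_1)-F(\bar y)|\le|y_1-\bar y|\,F^\sharp(\bar y)$.
We apply the Cauchy--Schwarz inequality, the bound $\bar y'\ge\frac14$, and the $L^2$ maximal inequality:
\[
|a\cdot(s-\bar s)|\le\frac1h\int_0^1|y_1-\bar y|\,F^\sharp(\bar y)\,dt\le\frac{2\Er}{h}\|F^\sharp\|_{L^2(\R)}\le Ch^{-3/2}\Er .
\]
Therefore $|s-\bar s|\le Ch^{-3/2}\Er$, and in the same way $|w-\bar w|\le Ch^{-3/2}\Er$.
As $\Er\le Ch$, all four vectors have length $O(\sqrt m)$.
It follows that $|w^\top Ws-\bar w^\top W\bar s|\le Ch^{-2}\Er$.
Now \eqref{eq:exact} yields
\[
2J\;\ge\;J_0-\eta Q(W)+\Er^2-C\eta h^{-2}\Er\;\ge\;J_0-\eta Q(W)-C\eta^2h^{-4}.
\]
Finally, $\eta h^{-4}=h^{2r-2}\sqrt m\le\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Recall that $m<4|\mathsf E|$.
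Choose $\kappa$ so large that $3m/(4\kappa^2)\le(c_1-c_2)|\mathsf E|/8$.
For each of the $m^4$ matrices $W$, compute the value of the corresponding instance to within $\eps=c\,\eta m$, where $c>0$ is a small constant.
By Proposition \ref{prop:value}, this determines $Q(W)$ to within $2cm+O(\sqrt m)$.
For small $c$ and large $m$, Lemma \ref{lem:hadamard} then determines $\mc$ to within $(c_1-c_2)|\mathsf E|/3$, which solves the gap problem.

The instances are constructed in polynomial time and have $M=2m+3$.
Also, $\eps$ is a constant multiple of $m^{-2r-1/2}$, so that $M+\eps^{-\alpha}=O(m)$.
An algorithm as in part 1 would thus solve the gap problem in time $m^{O(1)}\exp(O(m^\theta))$.
This contradicts the Fact, applied with a slightly larger $\theta$.
An algorithm as in part 2 would solve the NP-hard gap problem for $3$-regular graphs in polynomial time.
\end{proof}

\subsection{One Inexact Observation}

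An inexact observation lets the planner use what it has written without a second small factor from the running cost.

\begin{proof}[Proof of Theorem \ref{thm:noisy}, part 2]
We use the modes $\mathsf o$ and $(e,\pm)$ for $e\in\mathsf E$, and start in $\mathsf o$.
All running costs vanish. The nonzero rates and the terminal costs are
\[
\lambda_{\mathsf o,(e,\pm)}=\frac{h^r}2\sum_{u=1}^m\chi_u(t)\big(|Z_{eu}|\pm Z_{eu}\,g_h(x_2)\big),\qquad
\psi_{\mathsf o}=1,\qquad\psi_{(e,\pm)}=1\mp g\big(x_2-\tfrac12\big).
\]
At most ten rates are nonzero at any time, so Assumption \ref{a:data} holds with $B=B(r)$.
The observation takes place at $t=\frac12$.
It reports the true mode, except that the sign is replaced by an independent fair sign.

No switches occur after $t=\frac18$.
From then on, the probabilities of $(e,+)$ and $(e,-)$ differ by $h^{r+1}(Zs)_e$, where
\[
s_u=\frac1h\int_0^1P_{\mathsf o}(t)\,g_h(y_2(t))\,\chi_u(t)\,dt\in[-1,1]
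\]
and $P_{\mathsf o}\ge1-Ch^r$ is the probability of mode $\mathsf o$.
The report reveals $e$ and nothing more, so every policy costs at least $1-h^{r+1}\sum_e|(Zs)_e|$.

Conversely, let $s^*\in\{\pm1\}^m$ describe a maximum cut.
By the steering property, moving vertically achieves $s_u=s_u^*(1-O(h^r))$ for all $u$.
After learning $e$, the planner has time to reach $x_2=\frac12\pm\frac14$, with the sign chosen to match $(Zs)_e$.
By \eqref{eq:cut},
\[
v=1-2h^{r+1}\mc\,\big(1-O(h^r)\big).
\]
So accuracy $\eps=c\,m^{-r}$, for a small constant $c$, solves the gap problem.
Since $M+\eps^{-1/r}=O(m)$, we conclude as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case cost of allowing state-dependent switching in finite horizon OOPDMPs with $r$ times differentiable data.
Among deterministic methods that are polynomial in the number of modes, the logarithm of the accuracy-dependent factor grows like $\eps^{-2/(4r+1)}$ with exact observations and like $\eps^{-1/r}$ with an inexact one.
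These statements hold up to factors $\eps^{-o(1)}$, and their lower halves assume ETH.
Thus the constant-rate assumption of \cite{gv} cannot be dropped for free, even when the rates are very smooth.
The exactness of observations, the other defining feature of that model, keeps its computational value after this assumption is dropped.

Our results concern asymptotic complexity.
The constants in Algorithm 1 are large, and we do not claim that it is practical as written.
The lower bounds are proved for finite horizon problems only, so the exponent in Corollary \ref{cor} might be improvable.
Our main hard example also uses two special features: the planner benefits from moving below full speed, and one mode has many possible successors.
It would be useful to know the optimal exponent when either feature is absent, as in models where damage accumulates one level at a time.
Running costs that depend jointly on the mode and the control, and games in which only one player observes the mode, also remain to be treated.

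\appendix
\section{Passing Between Trajectories and Grid Paths}\label{app:grid}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
We build a grid together with two tracking rules.
The first turns a trajectory $\y$ into a path $(\x_k,t_k)$, with $\x_{k+1}$ determined by $\y|_{[0,t_k]}$.
The second turns a path into an admissible trajectory, with $\y|_{[0,t_k]}$ determined by $\x_0,\dots,\x_k$.
Both will satisfy
\begin{equation}\label{eq:track}
|\y(t_k)-\x_k|\le e^{CT}\tau .
\end{equation}

\textbf{Case (a).}
The edges from $(\x,t_k)$ lead to the points $\x+\tau\vf(\x,t_k,\ba)$, rounded to the lattice $\x_0+\tau^2\mathbb Z^d$, where $\ba$ ranges over a $\tau$-net of $A$.
We keep the $N^{O(1)}$ nodes reachable from $(\x_0,0)$.
Given a path, we apply on each step a control that generates its edge.
Given a trajectory, convexity provides for each $k\ge1$ a net point $\ba_k$ with
\[
\y(t_k)-\y(t_{k-1})=\tau\vf(\y(t_{k-1}),t_{k-1},\ba_k)+O(\tau^2).
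\]
We take the first edge arbitrarily and use $\ba_k$ for the edge from $\x_k$ to $\x_{k+1}$.
Then $|\x_{k+1}-\y(t_k)|\le(1+C\tau)|\x_k-\y(t_{k-1})|+C\tau^2$.
In both directions, \eqref{eq:track} follows from the discrete Gronwall inequality.

\textbf{Case (b).}
Each layer consists of $\x_0$ and the points in $\bar\Omega$ of a refinement of the cell grid with spacing comparable to $\tau^2$.
Join $\x$ to $\x'$ if their geodesic distance is at most $\tau f(\x)+C\tau^2$, with $C$ sufficiently large.
These distances are computed from the visibility graph of $\bar\Omega$.
Given a trajectory, let $\x_{k+1}$ be a nearest node to $\y(t_k)$ within a cell of $\bar\Omega$ containing it.
Given a path, join its nodes by geodesics, each traversed at constant speed in time $\tau$.
The resulting curve has speed at most $(1+C\tau)f$, and slowing it down by the factor $1+C\tau$ makes it admissible.
Both rules satisfy \eqref{eq:track}.

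\textbf{Converting policies.}
A grid planner imitates a continuous policy as follows.
At the time $t_k$ it simulates that policy on $(t_{k-1},t_k]$, carrying out at $t_k$ every event requested in this interval.
It then knows the simulated trajectory up to $t_k$, and moves to $\x_{k+1}$.
Conversely, a continuous planner imitates a grid policy by tracking its path.
The result of each scheduled observation is used at the corresponding grid time.

Regard termination as an extra absorbing mode.
If the continuous planner stops between grid times, freeze its position and let the mode evolve until the next one.
Suppose that the two runs have had the same observation results so far and are in the same mode at $t_k$.
By \eqref{eq:track}, the conditional laws of their modes at $t_{k+1}$ differ by at most $e^{CT}\tau^2$ in total variation.
We couple these modes maximally at each step, and use common random numbers for inexact observations.
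The runs then make the same decisions unless one of these couplings fails, or a jump occurs between an event of the continuous run and the corresponding grid time.
This has probability at most $Ne^{CT}\tau^2+C(L+1)\tau$.

When neither happens, the realized costs differ by at most $e^{CT}\tau(1+L+Y)$, where $Y$ is the number of jumps and $\mathbb EY\le CT$.
In all cases both costs lie in $[0,C(T+L)]$.
Taking expectations and enlarging $C$ gives the stated bound.
\end{proof}

\end{document}
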